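\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[subsection]
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\fin}{\ \ \#\medskip}

\begin{document}
\title{\bf Soft Quenching and Exact Controllability to Singular Steady States for Some Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We consider the Dirichlet problem for $y_t-\Delta y=(1-y)^{-p}+\chi_\omega u$, $p>0$, in dimension $n\ge2$. Suppose that a steady state touches the value $1$ at one point and agrees there, to a sufficiently high order, with the radial singular solution. We prove that it is reached exactly, in any prescribed time, from suitable nearby regular states, by a smooth control acting away from that point. The quenching is soft: the velocity $y_t$ tends to zero uniformly, and the gap closes faster than any power of the remaining time. However small $\omega$ is, such steady states exist in the ball of critical radius and in all domains close enough to it. The result includes the low dimensions, where the linearization at the target has an inverse-square potential above the Hardy constant. If $\omega$ surrounds the point, soft quenching can be produced in large time in any smooth bounded domain, from any initial state for which quenching is avoidable. For $n=1$ and $p\ge1$, no bounded control produces it.

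{\bf Key Words.} quenching, exact controllability, singular steady state, Carleman estimate, inverse-square potential

{\bf AMS subject classifications.} 93B05, 35K58, 35B44

\section{Introduction}

This paper asks whether a control can change the way in which a solution quenches. We begin with the notation. Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain, let $\omega\subset\Omega$ be a nonempty open set with characteristic function $\chi_\omega$, and let $p>0$. Write $B_R$ for the open ball of radius $R$ centered at $0$, and
$$Y=\{y^0\in C^2(\overline\Omega);\ y^0=0\ \mbox{on}\ \partial\Omega,\ \max y^0<1\}.$$
For $y^0\in Y$ and a bounded measurable control $u$, consider
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-\Delta y=(1-y)^{-p}+\chi_\omega u,& x\in\Omega,\ t>0,\\
y=0,& x\in\partial\Omega,\ t>0,\\
y(\cdot,0)=y^0.
\end{array}\right.
\end{equation}
There is a unique strong solution $y<1$ on a maximal interval $[0,T_q(y^0,u))$. If $T_q<+\infty$, the solution quenches at the time $T_q$. We say that it {\it quenches softly} if, in addition, $y_t\in L^\infty(\Omega\times(T_q-\delta,T_q))$ for some $\delta>0$.

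For $n\ge2$, set
$$\alpha=\frac2{p+1},\qquad R_*=\sqrt{\alpha(\alpha+n-2)},\qquad U_*(x)=(|x|/R_*)^\alpha .$$
Then $\Delta U_*=U_*^{-p}$ for $x\ne0$. The linearization at $U_*$ has the potential $pR_*^2|x|^{-2}$, which is above the Hardy constant when
\begin{equation}\label{osc}
pR_*^2>(n-2)^2/4 .
\end{equation}
This holds for $n=2$ and all $p$, for $p=1$ and $n\le6$, and for $p=2$ and $n\le7$.

A pair $(y_*,u_*)$ is called a {\it conical steady state of order $M$ at $a\in\Omega$} if $y_*$ is smooth and less than $1$ on $\overline\Omega\setminus\{a\}$, $y_*=0$ on $\partial\Omega$, $u_*\in C_c^\infty(\omega\setminus\{a\})$, and
$$-\Delta y_*=(1-y_*)^{-p}+u_*\ \ \mbox{in}\ \Omega\setminus\{a\},\qquad 1-y_*(x)=U_*(x-a)+O(|x-a|^M).$$

Our main results are the following.

\begin{theorem}\label{T1}
Let $n\ge2$ and $p>0$. There is a number $M=M(n,p)$ with the following property. Let $(y_*,u_*)$ be a conical steady state of order $M$ at $a$, and let $T>0$, $\varepsilon>0$ and $k\in\mathbb N$. Then there are $y^0\in Y$ and $u\in C^\infty(\overline\Omega\times[0,T])$, vanishing for $x$ outside a compact subset of $\omega\setminus\{a\}$, such that $T_q(y^0,u)=T$ and

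(i) $y(\cdot,t)\to y_*$ and $y_t(\cdot,t)\to0$ uniformly in $\Omega$ as $t\to T$;

(ii) $1-y(a,t)\sim b_1\exp(-b_2(T-t)^{-4})$ as $t\to T$, for some $b_1,b_2>0$;

(iii) $\|u-u_*\|_{C^k}+\|y-y_*\|_{L^\infty}+\|y_t\|_{L^\infty}\le\varepsilon$ on $\Omega\times[0,T)$.

\noindent Moreover, every state in $Y$ which is close enough to $y^0$ in $L^\infty(\Omega)$ can be brought onto this trajectory at the time $T/2$ by a bounded control.
\end{theorem}

\begin{theorem}\label{T2}
Let $n\ge2$, $p>0$, and let $\omega\Subset B_{R_*}$ be any nonempty open set.

(i) Theorem \ref{T1} applies to $\Omega=B_{R_*}$, $y_*=1-U_*$, $u_*=0$. If (\ref{osc}) holds, the uncontrolled equation has infinitely many regular radial steady states, and all but finitely many of them can be taken as $y^0$.

(ii) Every smooth domain whose boundary is a sufficiently $C^2$-small normal graph over $\partial B_{R_*}$ has a conical steady state of order $M$ at $0$. The required smallness depends on $\omega$.
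\end{theorem}

\begin{theorem}\label{T3}
Let $n\ge2$ and $p>0$. Suppose that $a\in D\Subset\Omega$, where $D$ is a smooth domain with $\partial D\subset\omega$. Let $y^0\in Y$ satisfy $T_q(y^0,\hat u)=+\infty$ for some bounded $\hat u$. Then, for each sufficiently large $T$, there is a bounded control for which the solution quenches softly at the time $T$, and only at the point $a$.
\end{theorem}

The next statement rests on known arguments. It shows the roles played by the dimension and by the control.

\begin{proposition}\label{P4}
(i) If $n=1$ and $p\ge1$, no bounded control produces soft quenching, even when $\omega=\Omega$.

(ii) If $n\ge2$, (\ref{osc}) holds, $\Omega$ is a ball and $u=0$, no radial solution quenches softly at the center.
\end{proposition}

As an example, take $n=2$ and $p=1$. Then $B_{R_*}$ is the unit disc, and an arbitrarily small control, acting on an arbitrarily small set, brings a smooth equilibrium to rest on the cone $y=1-|x|$ in finite time. For $n=p=2$, the ball $B_{R_*}$ corresponds to the electrostatic membrane (MEMS) model in the unit disc with voltage parameter $4/9$; see \cite{EGG}, \cite{JL}. There, soft quenching means touchdown without impact. Theorem \ref{T2}(ii) shows that neither the symmetry nor the exact voltage is needed.

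Quenching was introduced by Kawarada \cite{Ka} in terms of the blowup of $y_t$. That reaching the singular value forces this blowup was shown for one-dimensional problems in \cite{Ka}, \cite{CK}, and for time-increasing solutions in convex domains in \cite{DL}. The optimal control of the quenching time was initiated by Lin \cite{Lin} for ordinary differential equations; see also \cite{LWX}. In \cite{Lin}, the velocity blows up under every admissible control, and the distance to the singular set is at least a constant times $(T_q-t)^{2/3}$. This estimate is a main tool of that paper, which asks for an extension of its results to parabolic equations. By Theorems \ref{T1}--\ref{T3}, both properties fail for (\ref{sys}) in every dimension $n\ge2$, and no other power of $T_q-t$ can replace $2/3$.

Exact controllability to bounded trajectories and between regular steady states is well understood (\cite{FI}, \cite{FZ}, \cite{CT}, \cite{PZ}). For the linear heat equation with an inverse-square potential, null controllability holds up to the Hardy constant (\cite{VZ}, \cite{Er}). Above it, the equation is ill posed \cite{BG}, and its regularizations cannot be stabilized uniformly by controls acting away from the singularity \cite{Er}. Under (\ref{osc}), our target is of this last kind. We know of no earlier result on exact controllability to such a state. There is no conflict with \cite{Er}, since our controls are open-loop and we claim no uniform size for the neighborhood of $y^0$.

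The closest result on singularities with bounded velocity that we know is due to Stolarski \cite{St}. It concerns the mean curvature flows of Vel\'azquez \cite{Ve} in $\mathbb R^N$, $N\ge8$, which approach a stable cone at a polynomial rate. For the Fujita equation with an unstable singular state, Matano and Merle \cite{MM} excluded radial type II blowup for the Dirichlet problem in a ball, and Proposition \ref{P4}(ii) adapts their intersection argument. Oscillatory type II blowup has recently been obtained for that equation in \cite{QS}. We do not decide here whether an uncontrolled nonradial solution can quench softly under (\ref{osc}), and we do not address time optimality.

Our trajectory follows the regular radial steady states while their length scale $\lambda(t)$ collapses to zero. We first construct an approximate solution whose error outside $\omega$ is a high power of $\lambda$. For this we use a series of time derivatives, as in the flatness method (\cite{MRR}; see \cite{LR} for nonlinear equations). Its coefficients come from an elliptic Carleman estimate, which allows an arbitrary $\omega$ and a prescribed order of vanishing at $a$. We then remove the error by a parabolic Carleman estimate that is uniform for the collapsing potential. The weight is that of \cite{FI}, modified near the singular point in the spirit of \cite{VZ}, \cite{Er}. Hardy's inequality is replaced by an estimate in a shrinking ball, on whose time scale the potential is almost constant.

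Section 2 contains the preliminary lemmas. Section 3 constructs the approximate solution. Section 4 proves the results stated above.

\section{Preliminary Lemmas}

Except in the proof of Proposition \ref{P4}(i), we assume $n\ge2$. We take $a=0$, write $r=|x|$, and use the gap $v=1-y$. With
$$\cP(v)=v_t-\Delta v+v^{-p},$$
system (\ref{sys}) reads $\cP(v)=-\chi_\omega u$, with $v=1$ on $\partial\Omega$. Fix concentric balls $\omega_0\Subset\omega_1\Subset\omega_2\Subset\omega\setminus\{0\}$ and put $\Omega_1=\Omega\setminus\overline\omega_1$. For $i=1,2$, let $\eta_i$ be a smooth function with values in $[0,1]$, equal to $0$ near $\overline\omega_{i-1}$ and to $1$ near $\overline\Omega\setminus\omega_i$. An unmarked norm is an $L^2$ norm, and $f\asymp g$ means $C^{-1}g\le f\le Cg$.

\subsection{The regular steady states}

Let $U$ be the radial solution of $\Delta U=U^{-p}$ with $U(0)=1$. Put
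$$U_\lambda(x)=\lambda^\alpha U(x/\lambda),\quad V_\lambda=pU_\lambda^{-p-1},\quad H_\lambda=-\Delta-V_\lambda,$$
and $W(\zeta)=e^{-\alpha\zeta}U(e^\zeta)$, $L=R_*^{-\alpha}$. By a {\it sector} we mean a set $\{\zeta\in\mathbb C;\ |\arg(\zeta-\zeta_0)|<\theta_0\}$ with $\zeta_0\in\mathbb R$ and $0<\theta_0<\pi/4$. On the real axis, the next lemma is classical \cite{JL}.

\begin{lemma}\label{LU}
(i) We have $U\asymp(1+r)^\alpha$ and $U'\asymp r(1+r)^{\alpha-2}$. There is $\gamma\in(0,\min\{\alpha,1\}]$ such that $W$ extends holomorphically to a sector, where $W-L=O(e^{-\gamma\,{\rm Re}\,\zeta})$.

(ii) If (\ref{osc}) holds, $W-L$ changes sign infinitely often. Otherwise $W\ge L$ on $\mathbb R$.
\end{lemma}

{\bf Proof.} From $U'(r)=r^{1-n}\int_0^r\xi^{n-1}U^{-p}d\xi$, we see that $U$ is global and increasing and that $U'\ge rU^{-p}/n$. Hence $W\ge c>0$. With $\beta=n-2+2\alpha>0$,
$$W''+\beta W'+R_*^2W=W^{-p}.$$
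The energy of this damped oscillator decreases, so $(W,W')$ stays bounded and tends to $(L,0)$ as $\zeta\to+\infty$. This gives the bounds on $U$ and $U'$. The linearization at $(L,0)$ has the eigenvalues
$$-\gamma_\pm=-\alpha-\frac{n-2}2\mp\Big(\frac{(n-2)^2}4-pR_*^2\Big)^{1/2}.$$
Their real parts are negative, and remain so after multiplication by $e^{i\theta}$ with $|\theta|$ small. So, for large $\zeta_0$, the solution continues along the rays $\arg(\zeta-\zeta_0)=\theta$ with a uniform exponential decay. This proves (i).

The function $w=W-L$ solves $w''+\beta w'+q(\zeta)w=0$, where $q\to(p+1)R_*^2$. Under (\ref{osc}) this limit exceeds $\beta^2/4$, and Sturm's theorem applies. Otherwise $\gamma_\pm>\alpha$ are real, and $(\partial_\zeta+\gamma_+)(\partial_\zeta+\gamma_-)w\ge0$ by the convexity of $W^{-p}$. Since $w,w'=O(e^{-\alpha\zeta})$ as $\zeta\to-\infty$, two integrations give $w\ge0$.\fin

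\begin{lemma}\label{Lell}
Let $\lambda,\rho>0$, and let $f$ be smooth and supported in $\overline B_\rho$. The following hold with constants depending only on $n$ and $p$.

(i) If $f$ has zero spherical means, or if (\ref{osc}) fails, then $\langle H_\lambda f,f\rangle\ge c\rho^{-2}\|f\|^2$.

(ii) If $f$ is radial and (\ref{osc}) holds, then
$$\rho^{-4}\|f\|^2+\rho^{-2}\int\lambda^\gamma(r+\lambda)^{-2-\gamma}f^2dx\le C\|H_\lambda f\|^2 .$$
\end{lemma}

{\bf Proof.} By scaling, let $\lambda=1$.

(i) If (\ref{osc}) fails, then $V_1\le(n-2)^2/(4r^2)$ by Lemma \ref{LU}, and the claim is the improved Hardy inequality of \cite{BV}. Suppose now that $f$ has zero spherical means. Then $\int|\nabla f|^2\ge\int f_r^2+(n-1)r^{-2}f^2$. The positive function $U'$ satisfies $H_1U'+(n-1)r^{-2}U'=0$. Hence, with $g=f/U'$ and $\mu=(U')^2r^{n-1}$,
$$\langle H_1f,f\rangle\ge\int_{S^{n-1}}\int_0^\rho g_r^2\,\mu\,dr .$$
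As $\mu\asymp r^{n+1}(1+r)^{2\alpha-4}$ and $n-3+2\alpha>-1$, we have $\int_0^r\mu\le Cr\mu(r)$. An integration by parts gives $\int g^2\mu\le C\rho\int|gg_r|\mu$, and (i) follows.

(ii) For small $\rho$, Poincar\'e's inequality gives $\|f\|\le C\rho^2\|H_1f\|$, which suffices. So let $\rho\ge c>0$. If $Z$ is a radial solution of $H_1Z=0$ for $r>0$, then $z=r^{(n-2)/2}Z$ satisfies
$$z_{\zeta\zeta}+\big(pW^{-p-1}-(n-2)^2/4\big)z=0,\qquad \zeta=\log r .$$
The coefficient tends exponentially to a positive constant, so $z$ is bounded for $r\ge1$. Variation of constants, starting from $r=\rho$, yields for $1\le r\le\rho$
$$|f(r)|\le Cr^{-\frac{n-2}2}\int_r^\rho \xi^{-\frac{n-2}2}|H_1f|\,\xi^{n-1}d\xi\le C\rho\,r^{-\frac{n-2}2}\|H_1f\| .$$
Fix $r_1\ge1$ at which the regular radial solution of $H_1Z=0$ does not vanish. The radial Dirichlet problem in $B_{r_1}$ is then uniquely solvable, so
$$\|f\|_{L^2(B_{r_1})}\le C(\|H_1f\|+|f(r_1)|)\le C\rho\|H_1f\| .$$
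These two bounds give (ii) by integration.\fin

\begin{lemma}\label{Lcore}
There are $\epsilon_0,C>0$, depending only on $n$ and $p$, with the following property. Let $\lambda(t),\rho(t)$ be smooth and positive, with $\rho^2|\lambda'|/\lambda+|\rho\rho'|\le\epsilon_0$. Then every smooth $\phi$ with compact support in $\{r\le5\rho(t)\}$ satisfies
$$\|\rho^{-2}\phi\|\le C\|\phi_t-H_{\lambda(t)}\phi\| .$$
\end{lemma}

{\bf Proof.} Put $P=\partial_t-H_{\lambda(t)}$. It preserves the orthogonal splitting of $\phi$ into its spherical mean and the remainder, so the two cases of Lemma \ref{Lell} can be treated separately. In case (i),
$$-\langle P\phi,\rho^{-2}\phi\rangle\ge(c-\epsilon_0)\|\rho^{-2}\phi\|^2 .$$
In case (ii), Lemma \ref{LU} gives $|\partial_tV_{\lambda(t)}|\le C(|\lambda'|/\lambda)\lambda^\gamma(r+\lambda)^{-2-\gamma}$. Therefore
$$\|P\phi\|^2=\|\phi_t\|^2+\|H_\lambda\phi\|^2-\iint(\partial_tV_\lambda)\phi^2\ge(1-C\epsilon_0)\|H_\lambda\phi\|^2\ge c\|\rho^{-2}\phi\|^2 .$$
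This proves the lemma.\fin

\subsection{A Carleman estimate}

Choose $\varphi_0$, smooth on $\overline\Omega\setminus\{0\}$, such that $\varphi_0-r^{4/3}$ is constant in a ball $B_{2r_0}$, the outer normal derivative of $\varphi_0$ is negative on $\partial\Omega$, and $\nabla\varphi_0\ne0$ outside $\omega_0\cup\{0\}$. To obtain it, take a function with the first two properties and finitely many critical points. As in \cite{FI}, move the nonzero critical points into $\omega_0$ by a diffeomorphism compactly supported in the connected set $\Omega\setminus\{0\}$.

Let $\mu_0\ge0$ be smooth, zero in $B_{r_0}$, and at least $4|D^2\varphi_0|+1$ outside $B_{2r_0}$. Put $\varphi=e^{\Lambda(\varphi_0-\max\varphi_0)}\in(0,1]$ and $\mu=\Lambda\varphi\mu_0$. Since $D^2\varphi=\Lambda\varphi(D^2\varphi_0+\Lambda\nabla\varphi_0\otimes\nabla\varphi_0)$, we can fix $\Lambda$ so large that
\begin{equation}\label{wt}
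\begin{array}{l}
4D^2\varphi+\mu I\ge cr^{-2/3}I\ \ \mbox{in}\ \Omega\setminus\{0\},\\[1mm]
4D^2\varphi(\nabla\varphi,\nabla\varphi)-\mu|\nabla\varphi|^2\ge c\ \ \mbox{in}\ \Omega\setminus(\omega_0\cup\{0\}).
\end{array}
\end{equation}
Also $|\nabla\varphi|\le Cr^{1/3}$, $|\Delta^2\varphi|\le Cr^{-8/3}$, and $\varphi(x)-\varphi(0)\sim c_1r^{4/3}$ as $r\to0$, with $c_1>0$.

We treat two settings together. In the {\it parabolic} one, $P=\partial_t+\Delta+X\cdot\nabla+V$ in $\Omega\times(0,T)$, and test functions are smooth and vanish on $\partial\Omega$ and for $t$ near $0$ and $T$. In the {\it elliptic} one, there is no time variable, $P=\Delta+X\cdot\nabla+V$, the parameter $s$ below is constant, and test functions are smooth and vanish on $\partial\Omega$ and near $x=0$.

\begin{lemma}\label{LC}
Given $C_0\ge1$ and $K\ge0$, there are $\sigma\ge1$ and $\epsilon,C>0$ with the following property. Let $s(t)$ be smooth, with $s\ge1/\epsilon$ and $|s'|\le\epsilon s^{3/2}$. Put $\rho=\sigma s^{-3/4}$ and $\Phi=s(\varphi-K)$. Assume that $r|X|+r^2|V|\le C_0$ and that
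\begin{equation}\label{core}
\|\rho^{-2}\phi\|\le C_0\|P\phi\|\quad\mbox{for all test functions supported in}\ \{r\le5\rho\}.
\end{equation}
Then every test function satisfies
\begin{equation}\label{carl}
\|s^{3/2}e^\Phi\phi\|^2\le C\big(\|e^\Phi P\phi\|^2+\|\chi_{\omega_0}s^{3/2}e^\Phi\phi\|^2\big).
\end{equation}
\end{lemma}

{\bf Proof.} Write $\mathcal R$ for the sum in brackets. We take $\sigma$ large, and then $\epsilon$ small depending on $\sigma$. Constants without a subscript $\sigma$ do not depend on either.

{\it Step 1. Functions supported in $\{r\ge\rho\}$}

Let $\psi=e^\Phi\phi$, $S=\Delta+|\nabla\Phi|^2$ and $\mathcal A=\partial_t-2\nabla\Phi\cdot\nabla-\Delta\Phi$. Then
$$(S+\mathcal A)\psi=e^\Phi P\phi+\Phi_t\psi-X\cdot(\nabla\psi-\psi\nabla\Phi)-V\psi .$$
Integrate by parts. The only boundary term is $-2\int\partial_\nu\Phi\,|\partial_\nu\psi|^2\ge0$, and we get
\begin{align*}
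2\langle S\psi,\mathcal A\psi\rangle&\ge\int4D^2\Phi(\nabla\psi,\nabla\psi)+\big(4D^2\Phi(\nabla\Phi,\nabla\Phi)-\Delta^2\Phi-\partial_t|\nabla\Phi|^2\big)\psi^2,\\
-\langle S\psi,s\mu\psi\rangle&=\int s\mu|\nabla\psi|^2-\big(s\mu|\nabla\Phi|^2+\tfrac12s\Delta\mu\big)\psi^2 .
\end{align*}
The sum of the left sides is at most $\|(S+\mathcal A)\psi\|^2+C\|s\psi\|^2$. By (\ref{wt}),
\begin{align*}
\int sr^{-2/3}|\nabla\psi|^2+s^3\psi^2\le{}& C\mathcal R+C\int r^{-2}|\nabla\psi|^2\\
&+C\int\big(sr^{-8/3}+s^2r^{-4/3}+r^{-4}+|s'|^2+s^2\big)\psi^2 .
\end{align*}
On the support, $r^{-4/3}\le\sigma^{-4/3}s$. So the last two integrals are absorbed by the left side.

{\it Step 2. General test functions}

Put $\phi_0=e^{\Phi(0,t)}\phi$ and
$$\mathcal I=\int_{r>2\rho}e^{2\Phi}\big(s^3\phi^2+sr^{-2/3}|\nabla\phi|^2\big),\quad
\mathcal N_j=\int_{j\rho<r<(j+1)\rho}\rho^{-4}\phi_0^2+\rho^{-2}|\nabla\phi_0|^2 .$$
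For small $\epsilon$, the quantity $|\rho\rho'|+\rho^2|\Phi_t|$ is small. Moreover, $\Phi-\Phi(0,t)$ is nonnegative for $r\le5\rho$, at most $3c_1\sigma^{4/3}$ for $r\le2\rho$, and at least $6c_1\sigma^{4/3}$ for $4\rho\le r\le5\rho$. Apply Step 1 to $\phi$ times a cutoff in $r/\rho$ which rises from $0$ to $1$ on $[1,2]$. This gives the first of the inequalities
$$\mathcal I\le C\mathcal R+Ce^{6c_1\sigma^{4/3}}\mathcal N_1,\qquad \mathcal N_4\le Ce^{-12c_1\sigma^{4/3}}\mathcal I,$$
and the second follows from the definitions. Next, apply (\ref{core}) to $\phi_0$ times a cutoff in $r/\rho$ which falls from $1$ to $0$ on $[4,5]$. The term containing $\Phi_t(0,t)$ is absorbed, and
$$\mathcal J:=\int_{r<4\rho}\rho^{-4}\phi_0^2\le C(\mathcal R+\mathcal N_4).$$
Finally, multiply $P\phi_0$ by $\rho^{-2}\chi(r/\rho)^2\phi_0$, where $\chi\in C_c^\infty(1/2,3)$ equals $1$ on $[1,2]$. This gives the Caccioppoli inequality $\mathcal N_1\le C(\mathcal R+\mathcal J)$. Altogether,
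$$\mathcal I\le C_\sigma\mathcal R+Ce^{-6c_1\sigma^{4/3}}\mathcal I .$$
For large $\sigma$ we obtain $\mathcal I+\mathcal J\le C_\sigma\mathcal R$, which implies (\ref{carl}).\fin

\subsection{Some auxiliary control problems}

Fix $T>0$ and a conical steady state of order $M\ge4$. Put
$$v_\infty=1-y_*,\qquad V_\infty=pv_\infty^{-p-1},\qquad H_\infty=-\Delta-V_\infty .$$
The function $V_\infty-pR_*^2r^{-2}$ is bounded. Let $\chi_1\ge0$ be a Gevrey function of order $7/6$, equal to $0$ on $[0,T/2]$ and to $1$ near $T$. For a large parameter $A$, define
\begin{equation}\label{lam}
\tau=T-t,\qquad \ell(t)=A\big(1+\chi_1(t)\tau^{-4}\big),\qquad\lambda(t)=e^{-\ell(t)} .
\end{equation}
Note that $\tau^{-1}\le C\ell^{1/4}$. {\it From now on, constants do not depend on $A$.}

We write $f=\cO(g)$ on a set if there is a $C$ such that, on this set and for all large $A$,
$$|\partial_t^jf|\le C^{j+1}(j!)^{7/6}\tau^{-j}g\qquad\mbox{for all}\ j\ge0 .$$
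For example, $\ell=\cO(\ell)$ and $1/\ell=\cO(1/\ell)$. We use the standard rules that follow from the formulas of Leibniz and Fa\`a di Bruno. First, $\cO(g_1)\cO(g_2)=\cO(g_1g_2)$. Second, if $f=\cO(1)$ and $F$ satisfies Gevrey bounds of order $7/6$ on the range of $f$, then $F(f)=\cO(1)$. In particular, $f=\cO(\lambda^\nu)$ with $\nu>0$ implies $(1+f)^q-1=\cO(\lambda^\nu)$ for each real $q$.

\begin{lemma}\label{LG}
For each $m\ge0$ outside a discrete set, there are $s_0\ge1$, $C>0$ and linear operators $G_s$, $s\ge s_0$, such that $H_\infty G_sf=f$ in $\Omega\setminus(\overline\omega_0\cup\{0\})$, $G_sf=0$ on $\partial\Omega$, and
$$\|e^{-s\varphi}r^{-m}G_sf\|\le Cs^{-3/2}\|e^{-s\varphi}r^{-m}f\| .$$
\end{lemma}

{\bf Proof.} Exclude those $m$ for which one of the equations
$$z(z+n-2)+pR_*^2=j(j+n-2),\qquad j=0,1,2,\dots,$$
has a root with real part $2-m-n/2$. Expansion in spherical harmonics and Plancherel's theorem in $\log r$ give
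$$\|r^{m-2}\phi\|\le C\|r^m(\Delta+pR_*^2r^{-2})\phi\|,\qquad\phi\in C_c^\infty(\mathbb R^n\setminus\{0\}).$$
So $P=-r^mH_\infty r^{-m}$ satisfies (\ref{core}) for all small $\rho$, with a fixed constant. By Lemma \ref{LC}, for large $s$ and all test functions,
$$s^3\|e^{s\varphi}r^m\phi\|^2\le C\big(\|e^{s\varphi}r^mH_\infty\phi\|^2+s^3\|\chi_{\omega_0}e^{s\varphi}r^m\phi\|^2\big).$$
Complete the test functions in the Hilbert norm defined by the bracket, and let $\phi_f$ represent the functional $\phi\mapsto\int f\phi$. Then $G_sf=e^{2s\varphi}r^{2m}H_\infty\phi_f$ obeys the stated bound. It satisfies the equation and the boundary condition by transposition, and hence strongly by elliptic regularity.\fin

\begin{lemma}\label{Lflat}
Let $m\ge n+2$ and $\nu>\delta>0$. Let $f=\cO(r^m\lambda^\nu)$ on $\Omega\times[0,T)$, with $f=0$ for $t\le T/4$. Then there is $w=\cO(r^{m-n}\lambda^{\nu-\delta})$ on $\Omega\times[0,T)$ which vanishes on $\partial\Omega$ and for $t\le T/4$, and is a strong solution of $w_t+H_\infty w=f$ in $\Omega_1\times(0,T)$.
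\end{lemma}

{\bf Proof.} Use Lemma \ref{LG} with some $m'\in[m-1,m]$, and put $\mathcal T_i=G_{s_0+i}\cdots G_{s_0+1}G_{s_0}$. The weight $e^{-s\varphi}$ decreases with $s$ and lies between $e^{-s}$ and $1$. Hence
$$\|r^{-m'}\mathcal T_ig\|\le C^{i+1}(i!)^{-3/2}\|r^{-m'}g\| .$$
Define
$$\tilde w=\sum_{i\ge0}(-1)^i\,\mathcal T_i\,\partial_t^if .$$
Since $(i+j)!\le2^{i+j}i!j!$ and $\sum_i(C/\tau)^i(i!)^{-1/3}\le C'e^{C'\tau^{-3}}$, we have
$$\|r^{-m'}\partial_t^j\tilde w(\cdot,t)\|\le C^{j+1}(j!)^{7/6}\tau^{-j}e^{C\tau^{-3}}\lambda^\nu .$$
Outside $\overline\omega_0\cup\{0\}$ we have $H_\infty\mathcal T_i=\mathcal T_{i-1}$, where $\mathcal T_{-1}$ is the identity. So $H_\infty\tilde w=f-\tilde w_t$ there, with the Dirichlet condition on $\partial\Omega$.

At a fixed time, apply the local $W^{2,q}$ estimates to $H_\infty\partial_t^j\tilde w=\partial_t^jf-\partial_t^{j+1}\tilde w$ on balls of radius $c|x|$ centered at $x\in{\rm supp}\,\eta_1$. A number of steps depending only on $n$ leads from $L^2$ to $L^\infty$, and each step uses one more time derivative. We obtain $\tilde w=\cO(r^{m'-n/2}e^{C\tau^{-3}}\lambda^\nu)$ on ${\rm supp}\,\eta_1$. As $e^{C\tau^{-3}}\le C_\delta\lambda^{-\delta}$, we can take $w=\eta_1\tilde w$. The origin is removable, because $w=O(r^2)$ and $\Delta w$ is bounded near it.\fin

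Let $\chi_2\ge0$ be smooth, equal to $1$ near $0$ and to $0$ for $t\ge T/4$. Set
$$s(t)=\ell(t)+A\chi_2(t)t^{-4},\qquad |F|_K=\|e^{Ks}F\|_{L^\infty(\Omega\times(0,T))} .$$

\begin{lemma}\label{Lpar}
Suppose that $|\bar V-V_{\lambda(t)}|\le C\ell^{5/4}$. For large $A$, there is a linear operator $\mathcal G$ with
$$|\mathcal GF|_{n+7}\le C|F|_{2n+9},$$
such that $z=\mathcal GF$ vanishes on $\partial\Omega$ and solves $z_t-\Delta z-\bar Vz=F$ in $\Omega_1\times(0,T)$.
\end{lemma}

{\bf Proof.} We have $s\ge A$, $|s'|+|\ell'|\le Cs^{5/4}$ and $r^2V_\lambda\le C$. For any fixed $\sigma$, Lemma \ref{Lcore} therefore gives (\ref{core}) for $P=\partial_t-H_{\lambda(t)}$ when $A$ is large, with a constant independent of $\sigma$. So (\ref{carl}) holds with $K=2n+9$. Since $\ell^{5/4}\le A^{-1/4}s^{3/2}$, it also holds with $\bar V$ in place of $V_\lambda$. The duality argument of Lemma \ref{LG} gives $\tilde z$, linear in $F$, which solves the equation outside $\overline\omega_0$, vanishes on $\partial\Omega$, and satisfies
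$$\|e^{(2n+8)s}\tilde z\|\le\|e^{-\Phi}\tilde z\|\le C\|e^{-\Phi}F\|\le C|F|_{2n+9} .$$
Let $x\in{\rm supp}\,\eta_1$, $0<t<T$ and $\delta=e^{-s(t)}$. On the cylinder $Q$ of radius $\delta$ and height $\delta^2$ with top center $(x,t)$, the function $s$ varies by at most $1$, and $|\bar V|\le C\delta^{-2}$. The local maximum estimate gives
$$|\tilde z(x,t)|\le C\delta^{-(n+2)/2}\|\tilde z\|_{L^2(Q)}+C\|F\|_{L^\infty(Q)},$$
where $Q$ is intersected with $\Omega\times(0,T)$. Hence $\mathcal GF=\eta_1\tilde z$ has the required properties.\fin

We also recall the local controllability to regular trajectories.

\begin{lemma}\label{Lloc}
Let $D$ be a smooth bounded domain, let $\omega'\subset D$ be open and nonempty, and let $t_1,\delta>0$. There is $\epsilon>0$ with the following property. If $\tilde v\ge\delta$ is continuous, and $z^0\in C(\overline D)$ vanishes on $\partial D$ and satisfies $|z^0|\le\epsilon$, then there is a bounded $g$ such that the solution of
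$$z_t-\Delta z+(\tilde v+z)^{-p}-\tilde v^{-p}=\chi_{\omega'}g,\qquad z|_{\partial D}=0,\qquad z(\cdot,0)=z^0$$
satisfies $|z|\le\delta/2$ and $z(\cdot,t_1)=0$.
\end{lemma}

{\bf Proof.} By \cite[Section 3]{FZ}, the heat equation with a potential $V\in L^\infty$ is null controllable in time $t_1$, with $\|g\|_\infty\le C\|z^0\|$ and $C$ depending only on $D$, $\omega'$, $t_1$ and $\|V\|_\infty$. The controlled state is then bounded by $C\|z^0\|_\infty$. For continuous $\hat z$ with $|\hat z|\le\delta/2$, take $V=p\int_0^1(\tilde v+\theta\hat z)^{-p-1}d\theta$. For small $\epsilon$, Kakutani's theorem applies, as in \cite{FZ}, to the map sending $\hat z$ to the set of these controlled states.\fin

\section{Existence of Approximate Solutions}

Put $d=r+\lambda(t)$, $\kappa=\gamma/16$ and $R_0={\rm diam}\,\Omega$.

\subsection{The radial expansion}

\begin{lemma}\label{Lin}
For each integer $J\ge1$ and all large $A$, there is a smooth radial function $v_{in}\asymp d^\alpha$ on $\overline B_{R_0}\times[0,T)$, with $v_{in}=U_\lambda$ for $t\le T/2$ and $v_{in}(0,t)=\lambda^\alpha$, such that

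(i) $|v_{in}-U_\lambda|\le C\ell^{5/4}d^{\alpha+2}$, and $|\partial_t^i(v_{in}-U_*)|\le C\lambda^{\kappa}$ for $i=0,1,2$;

(ii) on $\{r\ge\lambda^{1/2}\}$, we have $(r\partial_r)^i(v_{in}-U_*)=\cO(r^\alpha\lambda^{4\kappa})$ for each $i\ge0$, and $\cP(v_{in})=\cO(r^{2J}\lambda^{4\kappa})$;

(iii) on $\{r\le\lambda^{1/4}\}$, we have $|\cP(v_{in})|\le C\lambda^{J/4-2}$.
\end{lemma}

{\bf Proof.} {\it Step 1. A class of profiles}

Let $\mathcal F_\nu$ consist of the smooth radial functions $f$ on $\mathbb R^n$ for which $F(\zeta)=e^{-\nu\zeta}f(e^\zeta)$ extends holomorphically to some sector and is $O(e^{-\gamma\,{\rm Re}\,\zeta})$ there. By Cauchy's estimates, $\mathcal F_\nu$ is stable under $r\partial_r$, and $\alpha U-rU'\in\mathcal F_\alpha$.

If $\nu\ge\alpha+2$ and $g\in\mathcal F_{\nu-2}$, then the regular radial solution of $H_1f=g$, $f(0)=0$, belongs to $\mathcal F_\nu$. Indeed, $z=e^{-\alpha\zeta}f(e^\zeta)$ solves
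$$z''+\beta z'+(R_*^2+pW^{-p-1})z=-e^{(2-\alpha)\zeta}g(e^\zeta)=O(e^{(\nu-\alpha-\gamma){\rm Re}\,\zeta}).$$
Along the rays of a narrow sector, the homogeneous equation is an integrable perturbation of a stable equation with constant coefficients, so its propagator is uniformly bounded. Since $\nu-\alpha-\gamma>0$, Duhamel's formula gives the claim.

{\it Step 2. The expansion}

Let $v_0=U_{\lambda(t)}$. For $j\ge1$, let $v_j$ be the regular radial solution, with $v_j(0,t)=0$, of
$$H_\lambda v_j=-\partial_tv_{j-1}-\sum_{q=2}^j\binom{-p}{q}v_0^{-p-q}\sum_{\substack{j_1+\dots+j_q=j\\ j_1,\dots,j_q\ge1}}v_{j_1}\cdots v_{j_q}.$$
By induction and Step 1, $v_j$ is a finite sum of terms $\lambda^{\alpha+2j}\pi(t)f(r/\lambda)$. Here $f\in\mathcal F_{\alpha+2j}$ does not depend on $A$, and $\pi$ is a product of derivatives of $\ell$ whose positive orders add up to $j$. The function $\partial_t^iv_j$ has the same form, with orders adding up to $i+j$; this includes $j=0$ when $i\ge1$. Thus
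\begin{equation}\label{vj}
|\partial_t^iv_j|\le C\ell^{5(i+j)/4}d^{\alpha+2j}(\lambda/d)^\gamma,\qquad i+j\ge1 .
\end{equation}
Put $v_{in}=v_0+\dots+v_J$. Then $v_{in}\asymp d^\alpha$ and (i) follow from (\ref{vj}), from $|v_0-U_*|\le Cd^\alpha(\lambda/d)^\gamma$, and from $\gamma\le\min\{\alpha,1\}$.

{\it Step 3. The error}

If $r\ge\lambda^{1/2}$, then $\zeta=\ell+\log r\ge\ell/2$. Each function $F$ as in Step 1, and also $W-L$, is holomorphic and bounded by $C\lambda^{\gamma/3}$ in a disc of radius $c\ell$ around this point. Cauchy's estimates, $\ell=\cO(\ell)$ and the Fa\`a di Bruno formula give $F(\ell+\log r)=\cO(\lambda^{\gamma/3})$. Hence, on $\{r\ge\lambda^{1/2}\}$,
$$v_0-U_*=\cO(r^\alpha\lambda^{4\kappa}),\qquad v_j,\ \partial_tv_j=\cO(r^{\alpha+2j}\lambda^{4\kappa})\quad(j\ge1),$$
and the same holds after applying $(r\partial_r)^i$. Let
$$\Gamma(\xi)=\Big(1+\sum_{j=1}^J\xi^jv_j/v_0\Big)^{-p}-1 .$$
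The recursion cancels the Taylor polynomial of $\Gamma$ of degree $J$. Therefore
$$\cP(v_{in})=\partial_tv_J+\frac{v_0^{-p}}{2\pi i}\oint_{|\xi|=\varrho}\frac{\Gamma(\xi)\,d\xi}{\xi^{J+1}(\xi-1)}$$
for any $\varrho\ge2$ with $\sum_j\varrho^j|v_j/v_0|\le1/2$. On $\{r\ge\lambda^{1/2}\}$, take $\varrho=2(R_0/r)^2$. Then $\Gamma=\cO(\lambda^{4\kappa})$ and $v_0^{-p}=\cO(r^{\alpha-2})$, which gives (ii). On $\{r\le\lambda^{1/4}\}$, take $\varrho=\lambda^{-1/4}$, as (\ref{vj}) permits. This gives (iii).\fin

\subsection{Moving the error into the control region}

Fix a thin collar of $\partial\Omega$ whose closure does not meet $\overline\omega_2\cup\{0\}$. Extend the boundary values of $v_{in}-U_*$ constantly along the normals, multiply by a fixed cutoff supported in the collar and equal to $1$ on $\partial\Omega$, and call the result $b$. Put
$$v^0=v_\infty+v_{in}-U_*-b,$$
so that $v^0=1$ on $\partial\Omega$. Let $\chi_0$ be a Gevrey function of order $7/6$, equal to $0$ for $t\le T/4$ and to $1$ for $t\ge T/3$. Define
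$$E_*=(1-\chi_0)(\cP(v^0)+u_*).$$

\begin{lemma}\label{Lapp}
There is $M=M(n,p)\ge n+5$ such that, if the steady state has order $M$ and $A$ is large, there is a function $\bar v\asymp d^\alpha$ on $\Omega\times[0,T)$ with the following properties:

(i) $\bar v=1$ on $\partial\Omega$, $\bar v=v^0$ for $t\le T/4$, and $\bar v(0,t)=\lambda^\alpha$;

(ii) $|p\bar v^{-p-1}-V_\lambda|\le C\ell^{5/4}$, and $|\partial_t^i(\bar v-v_\infty)|\le C\lambda^\kappa$ for $i=0,1,2$;

(iii) $\cP(\bar v)=-u_*+E_*+E$ in $\Omega_1\times(0,T)$, where $|E|\le C\lambda^{2n+10}$ and $E=0$ for $t\le T/4$.
\end{lemma}

{\bf Proof.} Let $K=2n+10$, $k_*=\lceil K/\kappa\rceil$ and
$$m_k=4K+8+(n+2)(k_*-k),\qquad J=m_0,\qquad M=m_0+2 .$$
We construct $v^k$, $0\le k\le k_*$, so that $E^k=\chi_{\Omega_1}(\cP(v^k)+u_*-E_*)$ vanishes for $t\le T/4$ and
\begin{equation}\label{ind}
E^k=\cO(r^{m_k}\lambda^{(k+3)\kappa})\ \ \mbox{on}\ \{r\ge\lambda^{1/2}\},\qquad |E^k|\le C\lambda^K\ \ \mbox{on}\ \{r\le\lambda^{1/4}\}.
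\end{equation}

For $k=0$, we have $E^0=\chi_{\Omega_1}\chi_0(\cP(v^0)+u_*)$ and
$$\cP(v^0)+u_*=\cP(v_{in})-b_t+\Delta b+\big[(v^0)^{-p}-v_{in}^{-p}-v_\infty^{-p}+U_*^{-p}\big].$$
Near the origin, the bracket is a second difference of the function $v^{-p}$ with the increments $v_\infty-U_*=O(r^M)$ and $v_{in}-U_*$. It is bounded by $Cr^{M-2}$, and it is $\cO(r^{M-2}\lambda^{4\kappa})$ where $r\ge\lambda^{1/2}$. Away from the origin, all the terms are $\cO(\lambda^{3\kappa})$. So Lemma \ref{Lin} gives (\ref{ind}).

Let $\chi_3$ be a Gevrey function of order $7/6$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,+\infty)$. Put $\Theta=\chi_3(-\log r/\ell)$. Then $\Theta=\cO(1)$, $\Theta=1$ for $r\ge\lambda^{1/4}$, and $\Theta=0$ for $r\le\lambda^{1/2}$. Given $v^k$ with $k<k_*$, Lemma \ref{Lflat} provides
$$w^k=\cO(r^{m_k-n}\lambda^{(k+2)\kappa}),\qquad w^k_t+H_\infty w^k=-\Theta E^k\ \ \mbox{in}\ \Omega_1\times(0,T).$$
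Put $v^{k+1}=v^k+w^k$. For large $A$ we still have $v^{k+1}\asymp d^\alpha$, and in $\Omega_1$
$$E^{k+1}=(1-\Theta)E^k+p\,w^k\int_0^1\big[v_\infty^{-p-1}-(v^k+\theta w^k)^{-p-1}\big]d\theta .$$
The first term is supported where $r\le\lambda^{1/4}\le\lambda^\kappa$, so a factor $r$ in its bound can be replaced by $\lambda^\kappa$. On $\{r\ge\lambda^{1/2}\}$ we have $v^k+\theta w^k-v_\infty=\cO(r^\alpha\lambda^{2\kappa})$, so the second term is $\cO(r^{m_{k+1}}\lambda^{(k+4)\kappa})$. On $\{r\le\lambda^{1/4}\}$, it is bounded by $Cr^{-2}|w^k|\le Cr^{m_{k+1}}\le C\lambda^K$. This proves (\ref{ind}) for $k+1$.

Take $\bar v=v^{k_*}$ and $E=E^{k_*}$. Then (i) and (iii) hold. The bounds in Lemma \ref{Lin}(i) and those on the $w^k$ give the second part of (ii), and also $|\bar v-U_\lambda|\le C\ell^{5/4}d^{\alpha+2}$. Since $\alpha(p+2)=\alpha+2$, the first part of (ii) follows.\fin

\section{Proof of the Main Results}

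{\bf Proof of Theorem \ref{T1}.} We construct the trajectory on $[T/2,T)$. As $T$ is arbitrary, a translation in time then gives the theorem.

{\it Step 1. To remove the error}

Let $\bar V=p\bar v^{-p-1}$ and $N(z)=(\bar v+z)^{-p}-\bar v^{-p}+\bar Vz$. With the operator of Lemma \ref{Lpar}, consider the map
$$z\longmapsto-\mathcal G(E+N(z))\qquad\mbox{on}\ \{|z|_{n+7}\le1\}.$$
Since $s=\ell$ on the support of $E$, we have $|E|_{2n+9}\le Ce^{-A}$. Since $\bar v\ge c\lambda^\alpha$, we have $\bar v^{-p-2}\le Ce^{4s}$, and so
$$|N(z)-N(z')|_{2n+9}\le Ce^{-A}|z-z'|_{n+7}.$$
For large $A$, the map is a contraction of this ball into itself. Let $z$ be its fixed point and $v=\bar v+z$. Then $v\asymp d^\alpha$, $v=1$ on $\partial\Omega$, and
\begin{equation}\label{exact}
\cP(v)=-u_*+E_*\quad\mbox{in}\ \Omega_1\times(0,T).
\end{equation}
Recall that $E_*=0$ for $t\ge T/3$. Hence $v$ is smooth on $(\overline\Omega\setminus\overline\omega_1)\times(T/3,T)$.

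{\it Step 2. To estimate the velocity}

On parabolic cylinders of radius $\lambda(t)$, the values of $v$ are comparable to one another, and $\lambda^2v^{-p-1}\le C$. The scaled interior and boundary estimates give $|v_{tt}|\le C\lambda^{-4}$ for $x\in{\rm supp}\,\eta_2$ and $t\ge2T/5$. So $|z_{tt}|\le C\lambda^{-4}$ there, while $|z|\le\lambda^{n+7}$. Interpolation on time intervals of length $\lambda^5$ yields $|z_t|\le C\lambda$. Together with Lemma \ref{Lapp}(ii),
\begin{equation}\label{vel}
|v-v_\infty|+|v_t|\le C\lambda^\kappa\quad\mbox{on}\ {\rm supp}\,\eta_2\times[T/2,T).
\end{equation}

{\it Step 3. To define the control}

Put
$$y=1-v^0-\eta_2(v-v^0),\qquad u=-\cP(1-y).$$
By (\ref{exact}), $u=u_*$ outside $\omega_2$ for $t\ge T/2$. On $\overline\omega_2$, each derivative of $v^0-v_\infty$ is bounded by $C\lambda^\kappa$, by Lemma \ref{Lin}(ii). Near $\overline\omega_2\cap{\rm supp}\,\eta_2$, the solution $v$ lies between two positive constants. So all its derivatives are bounded on this set for $T/2\le t<T$, uniformly in $A$. By (\ref{vel}) and interpolation, $u$ is smooth up to $t=T$, and $\|u-u_*\|_{C^k}\to0$ as $A\to+\infty$.

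The bound (\ref{vel}) also holds for $v^0$ in all of $\Omega$. This proves (i) and, for large $A$, (iii). Statement (ii) follows from (\ref{lam}) and $1-y(0,t)=\lambda^\alpha+O(\lambda^{n+7})$. The last assertion is Lemma \ref{Lloc} with $D=\Omega$ and $\tilde v=1-y$.\fin

{\bf Proof of Theorem \ref{T2}.} (i) Here $v_\infty=U_*$ and $u_*=0$. Let $\lambda_0=e^{-A}$. For $t\le T/2$ we have $v^0=U_{\lambda_0}-b$, where $b$ is a fixed cutoff times $U_{\lambda_0}(R_*)-1$. Thus $E_*$ is smooth and supported in the collar. Since $s\to+\infty$ as $t\to0$, the function $z$ tends to $0$ uniformly as $t\to0$. Extending $v$ by $v^0(\cdot,0)$ for $t\le0$, we obtain a smooth solution of (\ref{exact}) for all $t<T$.

The regular radial steady states are the functions $1-U_{\lambda_0}$ with $U_{\lambda_0}(R_*)=1$, that is, with $W(\log(R_*/\lambda_0))=L$. Under (\ref{osc}), Lemma \ref{LU} and the analyticity of $W$ show that these $\lambda_0$ form a sequence tending to $0$. For such a $\lambda_0$, we have $b=0$ for $t\le T/2$, and $E_*\equiv0$. Steps 2 and 3 above then apply on the whole interval $[0,T)$, with $y^0=1-U_{\lambda_0}$. All large $A$ are allowed, so only finitely many steady states are excluded.

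(ii) Pull the domain back to $B_{R_*}$ by a diffeomorphism which is $C^2$-close to the identity and equals it outside the collar. The Laplacian becomes $\Delta+\mathcal B$, where $\mathcal B$ is a second order operator whose coefficients are uniformly small and supported in the collar. Use Lemma \ref{LG} for $v_\infty=U_*$ and some $m\in[M+n,M+n+1]$, and consider
$$w=\eta_1G_{s_0}\big[\mathcal B(U_*+w)-N_*(w)\big],\qquad N_*(w)=(U_*+w)^{-p}-U_*^{-p}+V_\infty w .$$
Fix $q>n$. By the scaled elliptic estimates, $\eta_1G_{s_0}$ is bounded from the norm $\|r^{-m}f\|_{L^q}$ to the norm
$$\|w\|_*=\|r^{-M}w\|_{L^\infty}+\|w\|_{W^{2,q}({\rm collar})}.$$
For small $w$ and $w'$,
$$|N_*(w)-N_*(w')|\le Cr^{2M-4}(\|w\|_*+\|w'\|_*)\|w-w'\|_*,$$
and $2M-4\ge m$. So the contraction principle gives a small solution $w$ when $\mathcal B$ is small. Transported to $\Omega$, the function $U_*+w$ solves $\Delta v=v^{-p}$, and is smooth, outside $\overline\omega_1\cup\{0\}$. The transport of $1-U_*-\eta_2w$ is the required $y_*$, with $u_*$ supported in $\omega_2$.\fin

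{\bf Proof of Theorem \ref{T3}.} {\it Step 1. The final motion}

Choose a smooth domain $D'$ with $D\Subset D'\Subset\Omega$ and $\overline{D'}\setminus D\subset\omega$. Use the first paragraph of the preceding proof, with the collar and the control region outside $B_{R_*/2}$. That paragraph does not need (\ref{osc}). After the scaling $v\mapsto\Lambda^\alpha v(x/\Lambda,t/\Lambda^2)$, it gives a smooth solution $v^\sharp$ of $\cP(v^\sharp)=0$, on a ball containing $\overline{D'}$ and a time interval $[0,T^\sharp)$. This solution starts from some $U_{\lambda^\sharp}$, has a bounded time derivative near $T^\sharp$, and tends to $U_*$.

{\it Step 2. To lift the state}

Choose $\lambda_1>\lambda^\sharp$ such that $p\lambda_1^{-2}$ is less than the first Dirichlet eigenvalue of $D'$. Let $\hat v$ be the gap corresponding to $\hat u$, and let $h$ solve $h_t-\Delta h=\chi_\omega$ in $\Omega$ with zero initial and boundary data. For $C_1>0$, the function $\hat v+C_1h$ is a subsolution for the control $\hat u-C_1$. Also, $h(\cdot,1)>0$ on $\overline{D'}$. Replacing $\hat u$ by $\hat u-C_1$ on $[0,1]$, we may therefore assume that $\hat v(\cdot,1)\ge U_{\lambda_1}$ in $D'$. By comparison, $\hat v$ is still global.

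{\it Step 3. To reach $U_{\lambda^\sharp}$ near $D$}

Let $\eta,\tilde\eta\in C_c^\infty(D';[0,1])$, with $\eta=1$ near $\overline D$ and $\tilde\eta=1$ near ${\rm supp}\,\eta$. We define a positive function $\tilde v$ near ${\rm supp}\,\eta$. On $[0,1]$, let $\tilde v=\hat v$. Afterwards, let $\tilde v=U_{\lambda_1}+z$, where $\cP(U_{\lambda_1}+z)=0$ in $D'$, $z=0$ on $\partial D'$, and
$$z(\cdot,1)=\tilde\eta(\hat v(\cdot,1)-U_{\lambda_1}).$$
Then $z\ge0$ and $z_t-\Delta z\le p\lambda_1^{-2}z$, so $z\to0$ uniformly. By Lemma \ref{Lloc} in $D'$, with $\omega'=D'\setminus\overline D$, we reach $U_{\lambda_1}$ in finite time.

We now use the staircase method of \cite{PZ}. Take $\lambda_1>\lambda_2>\dots>\lambda_N=\lambda^\sharp$ so close to one another that Lemma \ref{Lloc} applies around $U_{\lambda_{i+1}}$ to the datum $\tilde\eta(U_{\lambda_i}-U_{\lambda_{i+1}})$. After $N-1$ steps, $\tilde v=U_{\lambda^\sharp}$ near ${\rm supp}\,\eta$. For large $T$, we wait at this steady state until the time $T-T^\sharp$, and then follow $v^\sharp$.

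{\it Step 4. To glue the two trajectories}

On $(1,T)$, replace $\hat u$ by a function in $C_c^\infty(\omega\times(1,T))$ which is close to it in $L^q$, $q>n+2$. Then $\hat v$ remains positive on $\overline\Omega\times[0,T]$, and it is smooth near $t=T$. Put $v=\eta\tilde v+(1-\eta)\hat v$. This function has the right initial and boundary values, and $\cP(v)=0$ outside $\omega$. By parabolic regularity, $\cP(v)$ is bounded; note that it vanishes in $D$ during the final motion. So $u=-\cP(v)$ is the required control.\fin

{\bf Proof of Proposition \ref{P4}.} (i) Suppose that $v_t$ is bounded near $T=T_q<+\infty$. Then $v(\cdot,t)$ converges uniformly to a function $v_T$, which vanishes at an interior point $x_0$. For almost every $t$ near $T$, we have $v_{xx}\ge v^{-p}-C$. So $v+Cx^2/2$ is convex and bounded. Hence $v_x$ is uniformly bounded on an interval $I$ around $x_0$, and so is $\int_Iv^{-p}dx$. By Fatou's lemma, $v_T^{-p}\in L^1(I)$. This is impossible, because $v_T\le C|x-x_0|$ and $p\ge1$.

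(ii) Suppose that $v_t$ is bounded near $T_q$ and that $v(0,t)\to0$. Define $\lambda$ by $\lambda^\alpha=v(0,t)$. The radial function $f(\xi)=\lambda^{-\alpha}v(\lambda\xi,t)$ satisfies $f(0)=1$ and $\Delta f-f^{-p}=O(\lambda^{2-\alpha})$. By Gronwall's inequality, it tends to $U$ locally uniformly as $t\to T_q$. By Lemma \ref{LU}(ii), the number of sign changes of $v(\cdot,t)-U_*$ tends to infinity.

On the other hand, this difference is positive near $r=0$, is constant on the boundary, and solves a linear parabolic equation for $r>0$. By the zero number theorem \cite{An}, its number of zeros is finite and nonincreasing for $0<t<T_q$. This is a contradiction.\fin

\end{document}
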